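\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sY}{\mathsf{Y}}

\title{Optimal estimation time with bounded pulses\\ under self-adjoint Markovian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

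\begin{document}

\maketitle

\begin{abstract}
We determine, up to constant factors, the time needed to estimate one Hamiltonian coefficient of a finite-dimensional open quantum system to accuracy $\delta$, when the control Hamiltonian has norm at most $u$. The rest of the model is known, the controller is adaptive and has noiseless ancillas, and $u$ exceeds a threshold that depends on the model. The noise is Markovian and self-adjoint, which covers dephasing, Pauli noise and thermal noise at positive temperature.
The order of the optimal time depends on a single integer, the degree $n$ of the signal as a polynomial in the jump operators. Instantaneous pulses are known to give Heisenberg scaling as soon as $n\geq3$. We prove that at fixed amplitude the optimal time is of order $\delta^{-2}$ for all $n\leq5$, then $\delta^{-15/8}$ for $n=6$, $\delta^{-7/4}$ for $n=7$, and an explicit rational power for every larger $n$. The upper and lower bounds match jointly in $\delta$ and $u$, with no logarithmic loss. We also obtain the optimal time for any Hamiltonian coefficient of a register of qubits subject to dephasing and zero-temperature relaxation.
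\end{abstract}

\section{Introduction}

Protocols for estimating the parameters of a quantum device are usually designed with instantaneous pulses, whereas a real control field has a finite amplitude. Aloui, Beschastnyi and Sacchelli \cite{ABS} point out that the effect of this idealization on estimation is poorly understood. For one protocol on one open qubit, they show that an amplitude bound $u$ is a regular perturbation, which enlarges the confidence region by $O(1/u)$. This raises the question of what the amplitude bound costs when the protocol is chosen in the best possible way, and when the system is larger than a qubit.

With instantaneous pulses, the best scaling is known \cite{Sekatski,DCS,ZZPJ}. The Fisher information on the coefficient of a Hamiltonian $H$ can grow quadratically in time if $H$ lies outside the span of $\id$, $L_j$, $L_j^\dagger$ and $L_j^\dagger L_k$, where the $L_j$ are the jump operators. Otherwise it grows linearly. In terms of the time needed to reach accuracy $\delta$, these are the Heisenberg limit $\delta^{-1}$ and the standard quantum limit $\delta^{-2}$.

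Several works limit the controller. Error correction at a finite repetition rate is analyzed in \cite{Shettell}, restricted families of gates in \cite{Zhou}, and finite control rates under non-Markovian noise in \cite{ST}. The closest to our question is the work of Kwon, Fischer, Lee and Jiang \cite{Kwon}, which builds on the higher-order autonomous error correction of \cite{Lebreuilly}. When $H$ commutes with the jump operators and a suitable code corrects $b$ consecutive errors, they show that engineered dissipation of strength $R$ maintains Heisenberg scaling for a time of order $R^{b}$. This is a sufficient condition for one family of schemes. It does not identify the best precision, in particular at later times.

Here we find the optimal time, over all adaptive protocols with a bounded control Hamiltonian, for every finite-dimensional model with self-adjoint noise, and for registers of the open qubits of \cite{ABS}. In general the amplitude bound is a singular perturbation: it changes the power of $\delta$. The alternative between $\delta^{-1}$ and $\delta^{-2}$ is replaced by an infinite sequence of rational exponents.

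The upper bound comes from a protocol that interrupts its pulses early. A pulse of duration $\alpha/u$ cannot load a code state into the system, but it can load it with amplitude $\alpha$. This weakens the signal by a power of $\alpha$. On the other hand, the loaded component is so recent that it is very unlikely to have suffered many errors. When enough errors are correctable, the second effect outweighs the first.

The lower bound rests on the fact that a bounded control changes the system little during a short time. The action of a product of jump operators can therefore be reproduced from the jumps recorded by the environment, either just before or just after a given instant. We use both directions of time, and combine the resulting estimates by interpolation.

Section~\ref{S:setting} describes the model and states the results. The protocol is constructed in Section~\ref{S:protocol}, and arbitrary controls are analyzed in Section~\ref{S:bounds}. Section~\ref{S:proofs} completes the proofs, and Section~\ref{S:examples} gives examples.

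\section{Setting}\label{S:setting}

\subsection{Open system dynamics}

The system under study, called the probe, has Hilbert space $\CC^d$. It is coupled to a noiseless finite-dimensional ancilla, and their joint state solves
\begin{equation}\label{E:master}
\dot\rho=-i[H_0+\theta H+V(t),\rho]+\sum_j L_j\rho L_j^\dagger-\tfrac12\{\Lambda,\rho\},
\qquad \Lambda=\sum_jL_j^\dagger L_j .
\end{equation}
The Hermitian operators $H_0,H$ and the finitely many jump operators $L_j$ are known and act on the probe. The signal $H$ is not a multiple of the identity, and $\theta\in[-1,1]$ is unknown. The control $V(t)$ is a piecewise continuous Hermitian operator on probe and ancilla, with
\[
\|V(t)\|\leq u .
\]

For a word $w=j_1\cdots j_r$ of length $|w|=r$, let $L_w=L_{j_1}\cdots L_{j_r}$, with $L_\emptyset=\id$. We set
\[
\cA_k=\operatorname{span}_{\CC}\{L_w:|w|\leq k\},\qquad \cA_{-1}=\{0\},\qquad \cA_\infty=\bigcup_k\cA_k ,
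\]
and denote by $\cA_a^\dagger\cA_b$ the span of the products $P^\dagger Q$ with $P\in\cA_a$ and $Q\in\cA_b$.

We will use the quantum jump expansion of \eqref{E:master} (see, e.g., \cite{BP}). Let
\[
A(t)=-i\big(H_0+\theta H+V(t)\big)-\tfrac12\Lambda
\]
be the no-jump generator, and $\Phi(t,s)$ its propagator. The jumps in $[s,t]$ are recorded in the space $\cF_{[s,t]}=\bigoplus_wL^2(\{t>t_1>\dots>t_{|w|}>s\})$, which factorizes as a tensor product over adjacent intervals. For a vector $\phi$ of probe and ancilla, let $W(t,s)\phi$ be the vector whose component in the sector $w=j_1\cdots j_r$ is
\begin{equation}\label{E:jumps}
\Phi(t,t_1)L_{j_1}\Phi(t_1,t_2)\cdots L_{j_r}\Phi(t_r,s)\phi .
\end{equation}
Then $W(t,s)$ is an isometry, $W(t,s)=W(t,s')W(s',s)$, and tracing out the record gives the solution of \eqref{E:master}. The construction also applies to time-dependent jump operators. If $W$ and $W'$ are built from $(A,L_j)$ and $(A',L_j')$, then
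\begin{equation}\label{E:overlap}
\frac{\diff}{\diff t}W^\dagger W'=W^\dagger\Big(A^\dagger+A'+\sum_jL_j^\dagger L_j'\Big)W' .
\end{equation}

\subsection{Estimation protocols}

A \emph{run} consists of a choice of ancilla, an arbitrary joint initial state, an evolution under \eqref{E:master}, and an arbitrary joint measurement with finitely many outcomes. During the evolution, instantaneous channels may be applied to the ancilla alone, at finitely many prescribed times. This includes measurements of the ancilla with feedback on $V$, since outcomes can be stored in the ancilla.

A \emph{protocol} is a bounded number of runs followed by the output of an estimate $\hat\theta$. Each run is chosen from the previous outcomes and a random seed, and only classical information is passed between runs. Let $\cT(\delta,u)$ be the infimum of the times $T$ for which some protocol, whose runs always have total duration at most $T$, satisfies
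\[
\mathbb P_\theta\big(|\hat\theta-\theta|\leq\delta\big)\geq 9/10\qquad\text{for all }\theta\in[-1,1].
\]

\textbf{Notation.} The positive constants $c,C,u_0$, and those implicit in $O(\cdot)$, depend only on $H_0$, $H$ and the $L_j$ (and, in auxiliary statements, on the fixed integers and probe operators that appear there). They never depend on $\delta$, $u$, the ancilla or the control. We write $f\asymp g$ if $cg\leq f\leq Cg$. We always assume $0<\delta\leq1/2$ and $u\geq u_0$, with $u_0\geq2$ sufficiently large.

\subsection{Optimal time to a confidence interval}

Let $x_k=\max\big(1,1/(\delta u^k)\big)$. For integers $0\leq b\leq a$, we define
\begin{equation}\label{E:law}
\sT_{a,b}(\delta,u)=\frac1\delta\;x_b^{\frac{2}{b+2}}\;x_a^{\frac1{b+2}\min\left(b,\frac{b+4}{a+1}\right)} .
\end{equation}
We also set $x_\infty=1$, $\sT_{\infty,b}=\delta^{-1}x_b^{2/(b+2)}$ and $\sT_{\infty,\infty}=\delta^{-1}$. In all cases $\delta^{-1}\leq\sT_{a,b}\leq\delta^{-2}$.

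\begin{assumption}[Self-adjoint noise]\label{A:sa}
The space $\cA_1$, spanned by $\id$ and the $L_j$, is closed under adjoints.
\end{assumption}

This holds for Hermitian jump operators, hence for dephasing and Pauli noise. It also holds for thermal generators at positive temperature, whose jump operators come in adjoint pairs up to positive factors. The \emph{degree} of $H$ is the least $n$ such that $H\in\cA_n$, with $n=\infty$ if there is none.

\begin{theorem}\label{T:main}
Under Assumption~\ref{A:sa}, let $n$ be the degree of $H$, and let $a=\lceil (n-1)/2\rceil$ and $b=\lfloor (n-1)/2\rfloor$. Then, uniformly in $u\geq u_0$ and $0<\delta\leq1/2$,
\[
\cT(\delta,u)\asymp\sT_{a,b}(\delta,u).
\]
In particular, for finite $n$ and fixed $u\geq u_0$, the optimal time is of order $\delta^{-\nu_n}$ as $\delta\to0$, where
\[
\nu_n=
\begin{cases}
2 & \text{if } n\leq5,\\[1mm]
\dfrac{(n+4)(n+6)}{(n+2)^2}& \text{if $n\geq6$ is even},\\[3mm]
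\dfrac{n+7}{n+1}& \text{if $n\geq7$ is odd}.
\end{cases}
\]
\end{theorem}

Relaxation at zero temperature does not satisfy Assumption~\ref{A:sa}. Our second result treats it for any number of the open qubits of \cite{ABS}. We denote the Pauli matrices by $X,Y,Z$, and $\sigma^\pm=(X\pm iY)/2$.

\begin{theorem}\label{T:register}
Let the probe consist of $N$ qubits, each with jump operators $\sqrt{\gamma_1}\,\sigma^+$ and $\sqrt{\gamma_2}\,Z$, where $\gamma_1,\gamma_2>0$. Expand $H$ in the basis $\{\id,Z,\sigma^+,\sigma^-\}^{\otimes N}$. Among the terms that occur, let $n$ be the largest number of factors different from $\id$, and $r$ the largest number of factors $\sigma^+$. With $a=\lceil (n-1)/2\rceil$ and $b=\lfloor (n-1)/2\rfloor$, we have, uniformly in $u\geq u_0$ and $0<\delta\leq1/2$,
\[
\cT(\delta,u)\asymp\min\big(\sT_{a,b},\sT_{\infty,r-1}\big),
\]
where the second entry is omitted if $r=0$.
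\end{theorem}

The next two sections provide the upper and lower estimates from which both statements follow.

\section{Estimation with interrupted pulses}\label{S:protocol}

The construction in this section makes no assumption on the noise.

\begin{proposition}\label{P:upper}
If $0\leq b\leq a\leq\infty$ and $H\notin\cA_a^\dagger\cA_b$, then $\cT(\delta,u)\leq C\,\sT_{a,b}(\delta,u)$.
\end{proposition}

Our controls will have norm at most $u+C\leq 2u$. This suffices, because replacing $u$ by $u/2$ changes $\sT_{a,b}$ by a bounded factor. Part of the control cancels $H_0$ and a known bounded multiple of $H$. Until the last step of the proof, $\theta$ denotes the remaining coefficient of $H$.

\subsection{The pulse cycle}

By duality, there is a matrix $D$ such that $\Tr(P^\dagger QD)=0$ for all $P\in\cA_a$ and $Q\in\cA_b$, while $\Tr(HD)>0$. Identify $\CC^d\otimes\CC^d$ with the space of matrices, on which the probe operators act by left multiplication. Normalizing $\id$ and $D$ gives unit vectors $\psi_1,\psi_2$ such that
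\begin{equation}\label{E:code}
\cA_a\psi_1\perp\cA_b\psi_2,\qquad h:=\langle\psi_1,H\psi_2\rangle>0 .
\end{equation}

We use the ancilla $\CC\oplus\CC^{d^2}\oplus\CC^{d^2}$, whose summands are labeled by a \emph{flag} $0$, $1$ or $2$. The joint space is $\cH_0\oplus\cH_1\oplus\cH_2$, where $\cH_0=\CC^d$, and $\cH_1,\cH_2$ are copies of $(\CC^d\otimes\CC^d)\otimes\CC^d$ whose first factor is the probe. For $i=1,2$, define
\[
J_i:\cH_0\to\cH_i,\qquad J_i\phi=\psi_i\otimes\phi ,
\]
and extend it by zero. To \emph{clear flag $i$} means to test whether the flag equals $i$ and, if it does, to reset the ancilla to flag $0$. This is a channel on the ancilla, and it preserves coherences between the other two flags.

We first compensate the no-jump evolution, as is done to make subspaces invariant in \cite{TV}. In $\cH_i$, consider the increasing chain of subspaces $\cA_k\psi_i\otimes\CC^d$, completed by $\cH_i$ itself. Let $E_0,E_1,\dots$ be the orthogonal projections onto its finitely many successive differences. Define $A_0$ on $\cH_i$ by
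\[
A_0=-\tfrac12\sum_kE_k\Lambda E_k-\sum_{k<l}E_k\Lambda E_l ,
\]
and let $A_0=-\Lambda/2$ on $\cH_0$. Then $A_0$ preserves every subspace of both chains. Since $A_0+A_0^\dagger=-\Lambda$, it is the no-jump generator at $\theta=0$ for a fixed control, which we leave on permanently.

Let $0<\beta\leq\alpha\leq1$, with $\alpha/\beta$ an integer, and let $\tau=\alpha/u$. The \emph{reference cycle} starts and ends with flag $0$, lasts $4\tau$, and proceeds as follows.
\begin{enumerate}
\item Add $u(J_1-J_1^\dagger)$ to the no-jump generator for a time $\alpha/u$.
\item Repeat $\alpha/\beta$ times: add $u(J_2-J_2^\dagger)$ to the no-jump generator for a time $\beta/u$, wait for a time $2\beta/u$, and clear flag $2$.
\item Clear flag $1$.
\end{enumerate}

The \emph{modified cycle} differs only during the waiting periods. Let $\Pi$ be the orthogonal projection onto $\cA_b\psi_2\otimes\CC^d$. Set
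\[
B=\Pi\otimes\big(|1\rangle\langle2|-|2\rangle\langle1|\big),\qquad U_\lambda=e^{\lambda B},
\]
where the second factor acts on the flag and $B=0$ on $\cH_0$. During each waiting period, $\lambda(t)$ goes from $0$ to $\beta$ and back to $0$ at speed $u$. At all other times $\lambda=0$. We describe the modified cycle in the frame moving with $U_\lambda$. There the signal is $H_\lambda=U_\lambda^\dagger HU_\lambda$ and the jump operators are $L_j+D_j$, with $D_j=U_\lambda^\dagger L_jU_\lambda-L_j$. During the waiting periods we choose as no-jump generator at $\theta=0$
\begin{equation}\label{E:Alambda}
A_\lambda=A_0-\sum_j\big(L_j^\dagger D_j+\tfrac12D_j^\dagger D_j\big).
\end{equation}
In the original frame this is $U_\lambda A_\lambda U_\lambda^\dagger+\dot\lambda B$, whose Hermitian part is $-\Lambda/2$. It is therefore produced by a control of norm at most $u+C$.

By \eqref{E:code}, $U_\lambda$ acts as the identity on $\cA_a\psi_1\otimes\CC^d$, and as a rotation of the flag alone on $\cA_b\psi_2\otimes\CC^d$. Consequently
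\begin{equation}\label{E:good}
\|D_j\|\leq C\beta,\qquad D_j=0\ \text{ on }\ \cN:=\cH_0\oplus(\cA_{a-1}\psi_1\otimes\CC^d)\oplus(\cA_{b-1}\psi_2\otimes\CC^d).
\end{equation}

\subsection{Phase and contrast}

Let
\[
\eta^2=\alpha^2(\alpha/u)^a+\beta^2(\beta/u)^b ,
\]
where a term with an infinite exponent is zero.

\begin{lemma}\label{L:reference}
Consider the reference cycle at $\theta=0$, started from any unit vector $\phi\in\cH_0$. At all times, the population outside $\cN$ is at most $C\eta^2$. During the waiting periods,
\[
\Tr\big(\rho(H_\lambda-H)\big)=2h\alpha\beta\lambda\,(1+O(\alpha))\qquad\text{for }0\leq\lambda\leq\beta .
\]
\end{lemma}

\begin{proof}
Denote the blocks of $\rho$ by $\rho_{ik}$. For $i=1,2$, the quantity $(\Tr\rho_{ii})^{1/2}$ increases only during the pulses that involve $J_i$, and at rate at most $u$. Hence $\Tr\rho_{11}\leq\alpha^2$ and $\Tr\rho_{22}\leq\beta^2$. By positivity, $\|\rho_{10}\|_1\leq\alpha$ and $\|\rho_{12}\|_1\leq\alpha\beta$.

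Let $R_k$ be the projection onto the orthogonal complement of $\cA_{k-1}\psi_1\otimes\CC^d$ in $\cH_1$. For $k\geq1$, the no-jump generator $A$ preserves $\ker R_k$, so $R_kA=R_kAR_k$. Moreover $R_kL_j=R_kL_jR_{k-1}$. Therefore
\[
\frac{\diff}{\diff t}\Tr(\rho R_k)=-\Tr(\rho R_k\Lambda R_k)+\sum_j\Tr(\rho L_j^\dagger R_kL_j)\leq\|\Lambda\|\Tr(\rho R_{k-1}).
\]
Clearing flag $2$ does not change these populations, so $\Tr(\rho R_k)\leq\alpha^2(4\|\Lambda\|\alpha/u)^k/k!$. We take $k=a$, or let $k\to\infty$ if $a=\infty$. The same argument applies in $\cH_2$, over the interval of length at most $3\beta/u$ since the start of the current repetition. This proves the first claim.

For the second, we work in trace norm. The noise and the permanent control act on each block separately, by bounded maps. During step~1, we have $\rho_{00}=\phi\phi^\dagger+O(\alpha)$ and
\[
\dot\rho_{10}=u(J_1\rho_{00}-\rho_{11}J_1)+O(\alpha).
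\]
During step~2, $\dot\rho_{10}=O(u\alpha)$, and clearing flag $2$ leaves $\rho_{10}$ unchanged. Thus $\rho_{10}=\alpha J_1\phi\phi^\dagger+O(\alpha^2)$ throughout step~2.

Each repetition starts with $\rho_{12}=0$. We have $\dot\rho_{12}=u\rho_{10}J_2^\dagger+O(\alpha\beta)$ during its pulse, and $\dot\rho_{12}=O(\alpha\beta)$ afterwards. During the waiting period, therefore,
\[
\rho_{12}=\alpha\beta\,J_1\phi\phi^\dagger J_2^\dagger+O(\alpha^2\beta).
\]
Finally $H_\lambda-H=\lambda[H,B]+O(\lambda^2)$, and the remainder is supported in $\cH_1\oplus\cH_2$, whose population is at most $2\alpha^2$. The claim follows from $\Tr(\rho[H,B])=2\operatorname{Re}\Tr([H,\Pi]\rho_{21})$ and $\langle\psi_1,[H,\Pi]\psi_2\rangle=h$.
\end{proof}

Let $W_-^\theta$ and $W_+^\theta$ be the isometries on $\cH_0$ that describe the reference and modified cycles. They include the jump record, and the clearing channels are dilated in the same way in both.

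\begin{lemma}\label{L:cycle}
With $m=2h\alpha\beta^2\tau$, the operator $\Omega(\theta)=(W_-^\theta)^\dagger W_+^\theta$ satisfies
\[
\|\Omega(\theta)-e^{-i\theta m}\id\|\leq C\big(\tau\beta^2\eta^2+\alpha m|\theta|+\tau^2\theta^2\big).
\]
\end{lemma}

\begin{proof}
Let $W_\pm(t)$ be the isometries up to time $t$ at $\theta=0$, with $W_+(t)$ taken in the moving frame. Set $\Delta=\sup_t\|W_+(t)-W_-(t)\|$. By \eqref{E:overlap} and \eqref{E:Alambda},
\[
\frac{\diff}{\diff t}W_-(t)^\dagger W_+(t)=-\tfrac12\sum_j\big(D_jW_-(t)\big)^\dagger D_jW_+(t),
\]
and the clearing steps leave this product unchanged. By \eqref{E:good} and Lemma~\ref{L:reference}, $\|D_jW_-(t)\|\leq C\beta\eta$, and hence $\|D_jW_+(t)\|\leq C\beta(\eta+\Delta)$. Thus
\[
\tfrac12\Delta^2\leq\sup_t\|\id-W_-(t)^\dagger W_+(t)\|\leq C\tau\beta^2\eta(\eta+\Delta).
\]
This gives first $\Delta\leq C\eta$, and then $\Delta^2+\|\Omega(0)-\id\|\leq C\tau\beta^2\eta^2$.

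By Duhamel's formula, $\|\partial_\theta W_\pm^\theta\|\leq C\tau$ and $\|\Omega''(\theta)\|\leq C\tau^2$. At $\theta=0$,
\begin{align*}
\Omega'(0)&=W_+^\dagger\,\partial_\theta W_++(\partial_\theta W_-)^\dagger W_-+O(\tau\Delta)\\
&=-i\int_0^{4\tau}\big(W_+(t)^\dagger H_{\lambda(t)}W_+(t)-W_-(t)^\dagger HW_-(t)\big)\diff t+O(\tau\Delta)\\
&=-i\int_0^{4\tau}W_-(t)^\dagger(H_{\lambda(t)}-H)W_-(t)\,\diff t+O(\tau\Delta).
\end{align*}
Since $\int_0^{4\tau}\lambda\,\diff t=\beta\tau$, Lemma~\ref{L:reference} shows that the last integral, which is Hermitian, equals $m\,\id+O(\alpha m)$. We conclude by Taylor's formula, using $|\theta|\tau\Delta\leq\Delta^2+\tau^2\theta^2$ and $m\leq C\tau$.
\end{proof}

\subsection{Adaptive estimator}

We now tune the cycle to a range $\omega\in(0,1]$ of the parameter. With $x_a,x_b$ evaluated at $\omega$ in place of $\delta$, set
\[
\alpha_0=x_a^{-1/(a+1)},\qquad\beta_0=(\alpha_0/x_b)^{1/(b+2)} .
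\]
Since $x_b\geq x_a\geq1$, we have $\beta_0\leq\alpha_0\leq1$.

\begin{lemma}\label{L:run}
Assume that $b\geq1$ or $\omega=1$. There is a randomized run of duration at most $C/(\omega\alpha_0\beta_0^2)$, with a binary outcome whose mean $\bar p(\theta)$ satisfies $\bar p'(\theta)\geq1/(8\omega)$ for $|\theta|\leq\omega$.
\end{lemma}

\begin{proof}
For a small constant $\eps$, take $\alpha=\eps\alpha_0$ and $\beta=\alpha/\lceil\alpha_0/\beta_0\rceil$, so that $\eps\beta_0/2\leq\beta\leq\eps\beta_0$. Until $\eps$ is fixed, the constants below do not depend on it. Since $x_ku^k\geq1/\omega$, we have $\eta^2\leq2\eps^2\alpha_0\omega$, and hence $\tau\beta^2\eta^2\leq C\eps\omega m$.

We also have $\beta_0^2\geq\omega$. This is clear if $x_b=1$. Otherwise $b\geq1$, and it follows from $\beta_0^{b+2}=\alpha_0\omega u^b\geq\beta_0\omega$. Therefore $\tau^2\omega^2\leq C\omega m/(u\eps^2)$.

Add a qubit in the state $(|+\rangle+|-\rangle)/\sqrt2$, and let it select the modified cycle ($+$) or the reference cycle ($-$). Perform $M=\lceil1/(\omega m)\rceil$ cycles. As $\omega m\leq C\eps$, we have $M\leq2/(\omega m)$ for small $\eps$. The off-diagonal entry of the qubit is $z/2$, where $z$ is the inner product of the two branches. Each further cycle inserts $\Omega(\theta)$, acting on the probe, into this inner product. Lemma~\ref{L:cycle} thus gives, at the end of the run,
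\[
|z-e^{-i\theta/\omega}|\leq C\big(\eps+1/(u\eps^2)\big)\qquad\text{for }|\theta|\leq2\omega .
\]
We fix $\eps$, and then $u_0$, so that this is at most $1/5$. The duration $4\tau M$ is as claimed. A measurement of the qubit gives a binary outcome of mean $p(\theta)=(1-\operatorname{Im}z)/2$, which is within $1/10$ of $(1+\sin(\theta/\omega))/2$.

Finally, add $\zeta H$ to the control, with $\zeta$ uniformly distributed in $[-\omega,\omega]$. The mean becomes $\bar p(\theta)=\E\,p(\theta+\zeta)$, and for $|\theta|\leq\omega$,
\[
\bar p'(\theta)=\frac{p(\theta+\omega)-p(\theta-\omega)}{2\omega}\geq\frac{\cos1\,\sin1-1/5}{2\omega}\geq\frac1{8\omega}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:upper}]
We shrink a confidence interval in stages, with an error schedule of the kind used in phase estimation \cite{Higgins}. Suppose that the parameter lies in an interval of half-width $\ell\leq1$, and cancel its midpoint with the control. For any $\omega\geq\ell$ allowed by Lemma~\ref{L:run}, compare the empirical mean of $C(\omega/\ell)^2\log(1/\xi)$ runs with $\bar p(0)$. By Hoeffding's inequality, this finds the sign of the remaining coefficient with probability at least $1-\xi$ whenever its modulus is at least $\ell/3$. We can then discard an outer third of the interval.

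We choose $\omega=1$ if $b=0$, $\omega=\max(\ell,u^{-a})$ if $b\geq1$ and $ab\leq4$, and $\omega=\ell$ otherwise. Note that $b\leq(b+4)/(a+1)$ exactly when $ab\leq4$. In each case, \eqref{E:law} gives
\[
\frac{(\omega/\ell)^2}{\omega\alpha_0\beta_0^2}=\sT_{a,b}(\ell,u).
\]
Apply this with $\ell_k=(2/3)^k$ and $\xi_k=2^{k-K}/10$ for $0\leq k<K$, where $K$ is the first index such that $\ell_K\leq\delta$. The probability of failure is at most $1/10$. Since $\ell\,\sT_{a,b}(\ell,u)$ is nonincreasing in $\ell$, the total time is at most
\[
C\,\sT_{a,b}(\delta,u)\sum_{k<K}(K-k)(2/3)^{K-k}\leq C\,\sT_{a,b}(\delta,u).\qedhere
\]
\end{proof}

\section{Arbitrary bounded pulses: sensitivity analysis and bounds}\label{S:bounds}

This section also makes no assumption on the noise. We fix $\theta\in[-1,1]$ and an arbitrary run of duration $T$. By enlarging the ancilla, we may assume that the initial state $\Psi_0$ is pure and that the operations on the ancilla are unitary. We remove these unitaries by a change of frame, which preserves the probe operators and $\|V(t)\|$. Let $\Psi_t=W(t,0)\Psi_0$, and let $\rho_t$ be the state of probe and ancilla. Note that $\|A(t)\|\leq Cu$.

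Let $O$ be a Hermitian operator on probe and ancilla with $\|O\|\leq1$. We set
\[
O_t=W(T,t)^\dagger OW(T,t),\qquad S^2=\Tr(\rho_TO^2),
\]
\[
\Gamma_t=\sum_j[O_t,L_j]^\dagger[O_t,L_j],\qquad g(t)^2=\Tr(\rho_t\Gamma_t).
\]
Then $\|O_t\|\leq1$ and $\|\dot O_t\|\leq Cu$. By Duhamel's formula,
\begin{equation}\label{E:signal}
\partial_\theta\Tr(\rho_TO)=-i\int_0^T\langle\Psi_t,[O_t,H]\Psi_t\rangle\,\diff t .
\end{equation}
Differentiation with respect to $t'$ gives Lindblad's dissipation identity \cite{Lindblad}:
\begin{equation}\label{E:energy}
W(t',t)^\dagger O_{t'}^2W(t',t)-O_t^2=\int_t^{t'}W(s,t)^\dagger\Gamma_sW(s,t)\,\diff s .
\end{equation}
In particular,
\begin{equation}\label{E:budget}
\|O_t\Psi_t\|\leq S,\qquad\int_0^Tg^2\,\diff t\leq S^2,\qquad\|[O_t,L]\Psi_t\|\leq Cg(t)\ \text{ for fixed }L\in\cA_1 .
\end{equation}
To bound \eqref{E:signal}, we need to control $[O_t,L]$ on the vectors $P\Psi_t$, where $P$ is a product of jump operators. We do so for $t$ in the interval $I=[1/u,T-1/u]$, which may be empty.

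\subsection{Using past jumps}

As in the purification bounds of \cite{FI,Escher}, we replace operators on the probe by operators on the environment. Here the replacement is approximate, and we need it at all the time scales $\sigma_k=2^{-k}/u$, $k\geq0$.

\begin{lemma}\label{L:past}
Let $p\geq1$ be an integer and $P\in\cA_p$. For $t\in I$ and $0<\sigma\leq1/u$, there are operators $\sY_t^\sigma$ on the record $\cF_{[0,t]}$ such that
\begin{gather}
\|\sY_t^\sigma\|\leq C\sigma^{-p/2},\qquad\|(P-\sY_t^\sigma)\Psi_t\|\leq Cu\sigma,\label{E:past1}\\
\sum_{k\geq0}\sigma_k^p\,(\sY_t^{\sigma_k})^\dagger\sY_t^{\sigma_k}\leq C,\qquad
\int_I\sum_{k\geq0}4^k\|(P-\sY_t^{\sigma_k})\Psi_t\|^2\diff t\leq CT .\label{E:past2}
\end{gather}
\end{lemma}

\begin{proof}
By linearity we may assume that $P=L_w$ with $|w|\leq p$. If $w$ is empty we take $\sY_t^\sigma=\id$, so assume $|w|\geq1$. Write $\eps=u\sigma$, so that $\sigma\leq\eps\leq1$.

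\emph{Construction.} In the sector $v$ of $\cF_{[t-\sigma,t]}$, let $\mathbf 1_v$ be the constant function $1$, and let $e_v=\mathbf 1_v/\|\mathbf 1_v\|^2$. Here $\|\mathbf 1_v\|^2=\sigma^{|v|}/|v|!$. Pairing with $e_v$ averages \eqref{E:jumps} over the jump times, so
\begin{equation}\label{E:kraus}
\langle e_v|W(t,t-\sigma)=L_v+O(\eps),\qquad\|e_v\|\leq C\sigma^{-|v|/2}.
\end{equation}
Define
\[
\widetilde\sY^\sigma=\sum_{|v|\leq2}|\mathbf 1_v\rangle\langle e_{wv}|,\qquad\sY_t^\sigma=2\widetilde\sY^{\sigma/2}-\widetilde\sY^\sigma ,
\]
where each operator is extended by the identity on the earlier part of the record. The bound on $\|\sY_t^\sigma\|$ follows.

\emph{Approximation error.} We examine $(L_w-\widetilde\sY^\sigma)W(t,t-\sigma)$ sector by sector. The sectors $|v|\geq3$ contribute $O(\sigma^{3/2})$ in total. By \eqref{E:kraus}, the sectors $|v|=1,2$ contribute $O(\sigma^{1/2}\eps)$. In the empty sector, expanding each propagator to first order gives
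\[
L_w\Phi(t,t-\sigma)-\langle e_w|W(t,t-\sigma)=\sum_{w=w'w''}\int_0^\sigma\pi_{w'}(s/\sigma)\,L_{w'}A(t-s)L_{w''}\,\diff s+O(\eps^2),
\]
where
\[
\pi_{w'}(y)=\mathbf 1_{\{w'=w\}}-\binom{|w|}{|w'|}y^{|w'|}(1-y)^{|w''|}\qquad(0\leq y\leq1).
\]
Extend $\pi_{w'}$ by zero, and set $\varphi_{w'}(y)=2\pi_{w'}(2y)-\pi_{w'}(y)$. This function is supported in $[0,1]$, has bounded variation, and has integral zero. Since $W(t-\sigma/2,t-\sigma)=\id\otimes|\mathbf 1_\emptyset\rangle+O(\eps^{1/2})$, we obtain
\[
\|(L_w-\sY_t^\sigma)\Psi_t\|\leq\sum_{w=w'w''}\Big\|\int_0^\sigma\varphi_{w'}(s/\sigma)\,L_{w'}A(t-s)L_{w''}\,\rho_{t-\sigma}^{1/2}\,\diff s\Big\|_{\mathrm{HS}}+C\eps^{3/2}.
\]
This completes the proof of \eqref{E:past1}.

The Powers--St{\o}rmer inequality \cite{PS} states that $\|\rho^{1/2}-\rho'^{1/2}\|_{\mathrm{HS}}^2\leq\|\rho-\rho'\|_1$. Since $\|\dot\rho\|_1\leq Cu$, we may replace $\rho_{t-\sigma}^{1/2}$ by $\rho_{t-s}^{1/2}$ above, at a cost $O(\eps^{3/2})$. Let
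\[
F_{w'}(t)=u^{-1}L_{w'}A(t)L_{w''}\rho_t^{1/2}\ \text{ on }[0,T],\qquad F_{w'}=0\ \text{ elsewhere},
\]
and $\varphi_{w',k}=\sigma_k^{-1}\varphi_{w'}(\cdot/\sigma_k)$. Then $\|F_{w'}(t)\|_{\mathrm{HS}}\leq C$ and
\[
2^k\|(L_w-\sY_t^{\sigma_k})\Psi_t\|\leq\sum_{w=w'w''}\|(\varphi_{w',k}*F_{w'})(t)\|_{\mathrm{HS}}+C2^{-k/2}.
\]
The Fourier transform of $\varphi_{w'}$ is bounded by $C\min(|\xi|,|\xi|^{-1})$, so $\sum_k|\hat\varphi_{w'}(\sigma_k\xi)|^2\leq C$. Plancherel's theorem for Hilbert space valued functions now gives the second bound in \eqref{E:past2}.

\emph{Almost orthogonality.} Let $E_v^\sigma$ be the projection onto $e_v$ in $\cF_{[t-\sigma,t]}$, extended by the identity. Then
\[
\sigma^p(\widetilde\sY^\sigma)^\dagger\widetilde\sY^\sigma\leq C\sum_{|v|\leq2}E_{wv}^\sigma .
\]
Let $v$ be nonempty and $\sigma'<\sigma$. The range of $E_v^{\sigma'}$ consists of records with at least one jump in $[t-\sigma',t]$. For $|v|$ uniform points of $[t-\sigma,t]$, this event has probability at most $|v|\sigma'/\sigma$. Hence
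\[
\|E_v^{\sigma_k}E_v^{\sigma_l}\|\leq C2^{-|k-l|/2}.
\]
By the Cotlar--Stein lemma \cite[Ch.~VII]{Stein}, a sum of projections with this property has bounded norm. This gives the first bound in \eqref{E:past2}.
\end{proof}

The next lemma is an instance of real interpolation \cite{BL}, and we include its short proof.

\begin{lemma}\label{L:fractional}
Let $p\geq1$ be an integer, $P\in\cA_p$, $L\in\cA_1$ and $\Xi_t=[O_t,L]$. There is a function $G\geq1$ with $\int_IG^2\diff t\leq CT$ such that
\[
\big\||\Xi_t|^\vartheta P\Psi_t\big\|\leq C\,G(t)^{1-\vartheta}\big(u^{p/2}g(t)\big)^\vartheta
\qquad\text{for }t\in I,\quad0\leq\vartheta\leq\vartheta_p:=\frac2{p+2}.
\]
\end{lemma}

\begin{proof}
Let $y_k=(P-\sY_t^{\sigma_k})\Psi_t$ and $z_k=\sY_t^{\sigma_k}\Psi_t$, and set $G^2=1+\sum_k4^k\|y_k\|^2$. The bound on $\int_IG^2$ is in \eqref{E:past2}. Operators on the record commute with $\Xi_t$, so \eqref{E:past2} and \eqref{E:budget} also give
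\[
\sum_k2^{-kp}\|\Xi_tz_k\|^2\leq CM^2\qquad\text{for any }M>u^{p/2}g(t).
\]
Take first $\vartheta=\vartheta_p$. Let $\lambda_k=2^{k/\vartheta}M/G$, and let $\Pi_k$ be the spectral projection of $|\Xi_t|$ on $[\lambda_k,\lambda_{k+1})$. Since $1-1/\vartheta=-p/2$,
\[
\big\||\Xi_t|^\vartheta\Pi_kP\Psi_t\big\|\leq\lambda_{k+1}^\vartheta\Big(\|y_k\|+\frac{\|\Xi_tz_k\|}{\lambda_k}\Big)
=2\Big(\frac MG\Big)^\vartheta\Big(2^k\|y_k\|+\frac GM2^{-kp/2}\|\Xi_tz_k\|\Big).
\]
The spectrum below $\lambda_0$ contributes at most $C(M/G)^\vartheta$. Summing the squares and letting $M$ decrease to $u^{p/2}g(t)$ proves the claim for $\vartheta=\vartheta_p$. It is trivial for $\vartheta=0$, and H\"older's inequality for the spectral measure gives the intermediate values.
\end{proof}

\subsection{Using future jumps}

Lemma~\ref{L:past} leaves an error of order $u\sigma$. The jumps that occur after time $t$ let us gain a second factor $u\sigma$.

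\begin{lemma}\label{L:future}
Let $q\geq0$ be an integer, $Q\in\cA_q$ and $L\in\cA_1$. For $0<\sigma\leq1/u$,
\[
\Big(\int_I\|[O_t,L]Q\Psi_t\|^2\diff t\Big)^{1/2}\leq C\big(\sigma^{-q/2}S+(u\sigma)^2\sqrt T\big).
\]
\end{lemma}

\begin{proof}
Since $[O_t,L]Q=[O_t,LQ]-L[O_t,Q]$, it is enough to bound $[O_t,F]\Psi_t$ for a product $F=L_{j_r}\cdots L_{j_1}$ with $1\leq r\leq q+1$. Write $\eps=u\sigma$.

Let $\sY_i$ be the operator $\sY_t^\sigma$ that Lemma~\ref{L:past} associates with $L_{j_i}\cdots L_{j_1}\in\cA_i$, and let $\sY_0=\id$. With $F_i=L_{j_r}\cdots L_{j_{i+1}}$, we have the telescoping sum
\[
F-\sY_r=\sum_{i=1}^rF_i(L_{j_i}\sY_{i-1}-\sY_i).
\]
The $\sY_i$ commute with $O_t$, so
\begin{equation}\label{E:telescope}
[O_t,F]\Psi_t=\sum_{i=1}^rF_i\sY_{i-1}[O_t,L_{j_i}]\Psi_t+\sum_{i=1}^{r-1}[O_t,F_i]\phi_i,
\qquad\phi_i=(L_{j_i}\sY_{i-1}-\sY_i)\Psi_t .
\end{equation}
By \eqref{E:past1}, the first sum has norm at most $C\sigma^{-q/2}g(t)$, and $\|\phi_i\|\leq C\eps$.

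For the second sum, set $K_t=O_{t+\sigma}W(t+\sigma,t)-W(t+\sigma,t)O_t$. Let $v$ be the word with $L_v=F_i$, of length $r-i$. By \eqref{E:kraus} on the interval $[t,t+\sigma]$, we have $[O_t,F_i]=\langle e_v|K_t+O(\eps)$ in operator norm. Since $K_t$ commutes with operators on $\cF_{[0,t]}$,
\begin{align}
\|[O_t,F_i]\phi_i\|&\leq C\eps^2+C\sigma^{-(r-i)/2}\|K_t\phi_i\|\notag\\
&\leq C\eps^2+C\sigma^{-q/2}\big(\sigma^{-1/2}\|K_t\Psi_t\|+\|K_tL_{j_i}\Psi_t\|\big).\label{E:second}
\end{align}
Now $K_t^\dagger K_t$ is the left side of \eqref{E:energy} with $t'=t+\sigma$. It follows that $\int_I\|K_t\Psi_t\|^2\diff t\leq\sigma S^2$, and that
\[
\sum_j\int_I\|K_tL_j\Psi_t\|^2\diff t\leq\int_{1/u}^T\sum_j\int_{s-\sigma}^s\|\Gamma_s^{1/2}W(s,t)L_j\Psi_t\|^2\diff t\,\diff s
=\int_{1/u}^T\langle\Psi_s,\Gamma_s\mathsf n_s\Psi_s\rangle\,\diff s .
\]
Here $\mathsf n_s$ is the operator that counts the jumps in $[s-\sigma,s]$. The last equality holds because, by \eqref{E:jumps}, $W(s,t)L_j\Psi_t$ is the amplitude of the records with one marked jump of type $j$ at time $t$.

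Marking $q+4$ jumps in the same way shows that $\mathsf n_s(\mathsf n_s-1)\cdots(\mathsf n_s-q-3)$ has expectation at most $(\|\Lambda\|\sigma)^{q+4}$. Moreover,
\[
\mathsf n_s\leq q+3+\mathsf n_s(\mathsf n_s-1)\cdots(\mathsf n_s-q-3),\qquad\|\Gamma_s\|\leq C .
\]
The last integral is therefore at most $CS^2+CT\sigma^{q+4}$. We insert these bounds in \eqref{E:second} and \eqref{E:telescope}, and use $\sigma\leq\eps$.
\end{proof}

\subsection{Bounds on the terms of the signal}

We say that a function $f$ on $I$ \emph{requires time} $\sT$ if
\begin{equation}\label{E:requires}
\delta\int_I|f(t)|\,\diff t\leq C\Big(S\sqrt{T/\sT}+T/\sT\Big).
\end{equation}
This property is preserved by fixed linear combinations and by decreasing $\sT$.

\begin{proposition}\label{P:terms}
Let $q\geq0$ be an integer, $Q\in\cA_q$ and $L\in\cA_1$. Let $P$ be a probe operator, and set
\[
f(t)=\langle P\Psi_t,[O_t,L]Q\Psi_t\rangle .
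\]
\begin{enumerate}
\item[(i)] The function $f$ requires time $\sT_{\infty,q}$.
\item[(ii)] If $L$ is Hermitian and $P\in\cA_p$ with $q\leq p<\infty$, then $f$ requires time $\sT_{p,q}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $\delta u^q\geq1$, then $\sT_{\infty,q}=1/\delta$ and the bound $|f|\leq C$ suffices. Otherwise we apply Lemma~\ref{L:future} with $u\sigma=(\delta u^q)^{1/(q+2)}$. For this choice $\delta^2\sigma^{-q}=\delta(u\sigma)^2=1/\sT_{\infty,q}$, and \eqref{E:requires} follows from the Cauchy--Schwarz inequality.

(ii) If $q=0$ or $\delta u^p\geq1$, then $\sT_{p,q}=\sT_{\infty,q}$ and we use (i). Assume $q\geq1$ and $\delta u^p<1$. The operator $\Xi_t=[O_t,L]$ is anti-Hermitian, so powers of $|\Xi_t|$ can be moved to either side of the inner product. We apply Lemma~\ref{L:fractional} to $P$ and to $Q$, with $G$ the larger of the two functions. That lemma shows that $f$ vanishes wherever $g$ does, so we consider times with $g(t)>0$.

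\emph{Case $pq\leq4$.} Here $1-\vartheta_q\leq\vartheta_p$, and thus
\[
|f|\leq\big\||\Xi_t|^{1-\vartheta_q}P\Psi_t\big\|\,\big\||\Xi_t|^{\vartheta_q}Q\Psi_t\big\|
\leq C\,Gg\,u^{\frac{q(p+2)}{2(q+2)}}=\frac{C\,Gg}{\delta\sqrt{\sT_{p,q}}}.
\]
Since $\int_IGg\,\diff t\leq CS\sqrt T$, this gives \eqref{E:requires}.

\emph{Case $pq>4$.} Here $\vartheta_p+\vartheta_q<1$. Set
\[
\alpha=(\delta u^p)^{1/(p+1)},\qquad\mu=\sqrt{\delta\alpha},\qquad\beta=(u^q\mu^2)^{1/(q+2)}\leq1 .
\]
These numbers satisfy
\[
(u^{p/2}\mu)^{\vartheta_p}=\alpha,\qquad(u^{q/2}\mu)^{\vartheta_q}=\beta,\qquad(u/\beta)^{q/2}=\beta/\mu,\qquad\delta\alpha\beta^2=1/\sT_{p,q}.
\]
With $\lambda=g/(\mu G)$, Lemma~\ref{L:fractional} reads
\[
\big\||\Xi_t|^{\vartheta_p}P\Psi_t\big\|\leq CG\alpha\lambda^{\vartheta_p},\qquad
\big\||\Xi_t|^{\vartheta_q}Q\Psi_t\big\|\leq CG\beta\lambda^{\vartheta_q}.
\]
We split the spectrum of $|\Xi_t|$ at $\lambda$. On the lower part, $|\Xi_t|\leq\lambda^{1-\vartheta_p-\vartheta_q}|\Xi_t|^{\vartheta_p+\vartheta_q}$, so the contribution to $|f|$ is at most $C\lambda G^2\alpha\beta$. The projection of $P\Psi_t$ on the upper part has norm at most $CG\alpha$. Hence
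\[
|f|\leq CG\alpha\Big(\frac\beta\mu\,g+\|\Xi_tQ\Psi_t\|\Big).
\]
We integrate, and use the Cauchy--Schwarz inequality and Lemma~\ref{L:future} with $\sigma=\beta/u$:
\[
\delta\int_I|f|\,\diff t\leq C\Big(\frac{\delta\alpha\beta}{\mu}S\sqrt T+\delta\alpha\beta^2T\Big).
\]
This is \eqref{E:requires}, because $(\delta\alpha\beta/\mu)^2=\delta\alpha\beta^2=1/\sT_{p,q}$.
\end{proof}

\section{Adaptive protocols and proof of the theorems}\label{S:proofs}

We first pass from one run to a whole protocol.

\begin{lemma}\label{L:adaptive}
Let $\sT\leq\delta^{-2}$. Suppose that $t\mapsto\langle\Psi_t,[O_t,H]\Psi_t\rangle$ requires time $\sT$, uniformly in the run, in $O$ and in $\theta\in[-1,1]$. Then $\cT(\delta,u)\geq c\,\sT$.
\end{lemma}

\begin{proof}
By \eqref{E:budget}, the times outside $I$ contribute at most $CS\min(T,1)\leq CS\sqrt T$ to \eqref{E:signal}. Since $\delta\leq\sT^{-1/2}$, every run satisfies
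\begin{equation}\label{E:onerun}
\delta\,|\partial_\theta\Tr(\rho_TO)|\leq C\Big(S\sqrt{T/\sT}+T/\sT\Big).
\end{equation}

Consider a valid protocol of total duration at most $T_{\mathrm{tot}}$, and fix its seed and a value of $\theta$. Let $M_i$ be the probability that $\hat\theta>0$ when the protocol is continued from its first $i$ outcomes. This is a martingale with values in $[0,1]$. Given the first $i-1$ outcomes, let $T_i$ and $(E_o)$ be the duration and the measurement of run $i$, and let $\rho^{(i)}$ be its final state. Set
\[
O^{(i)}=\sum_o\big(M_i(o)-M_{i-1}\big)E_o .
\]
Then $\|O^{(i)}\|\leq1$ and $(O^{(i)})^2\leq\sum_o(M_i(o)-M_{i-1})^2E_o$. Hence the corresponding numbers $S_i$ satisfy $\E\sum_iS_i^2\leq1$. The product rule gives $\partial_\theta M_0=\E\sum_i\Tr(O^{(i)}\partial_\theta\rho^{(i)})$. By \eqref{E:onerun}, the Cauchy--Schwarz inequality and $\sum_iT_i\leq T_{\mathrm{tot}}$,
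\[
\delta\,|\partial_\theta M_0|\leq C\Big(\sqrt{T_{\mathrm{tot}}/\sT}+T_{\mathrm{tot}}/\sT\Big).
\]
After averaging over the seed, $M_0$ must increase by at least $4/5$ between $\theta=-2\delta$ and $\theta=2\delta$. This forces $T_{\mathrm{tot}}\geq c\,\sT$.
\end{proof}

Next, the most balanced way to split a product gives the smallest time.

\begin{lemma}\label{L:balanced}
If $a-b\in\{0,1\}$, $p+q=a+b<\infty$ and $0\leq q\leq p$, then $\sT_{p,q}\geq\sT_{a,b}$.
\end{lemma}

\begin{proof}
We may assume $q\leq b-1$. Consider $\chi_{p,q}=\log_u(\delta\sT_{p,q})$ as a function of $y=\log_u(1/\delta)$. It vanishes for $y\leq q$, has slope $2/(q+2)$ on $[q,p]$, and has slope $\nu_{p,q}-1$ beyond $p$, where
\begin{equation}\label{E:nu}
\nu_{p,q}=\min\Big(2,\frac{(p+2)(q+4)}{(p+1)(q+2)}\Big).
\end{equation}
The function $\chi_{a,b}$ vanishes for $y\leq b$, and its slopes are at most $3/(b+1)$. Since $p\leq2b+1-q\leq3b-2q$, we have for $b\leq y\leq p$
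\[
\chi_{p,q}(y)\geq\frac{2(y-q)}{b+1}\geq\frac{3(y-b)}{b+1}\geq\chi_{a,b}(y).
\]
It remains to check that $\nu_{p,q}\geq\nu_{a,b}$. For $1\leq l\leq k$, passing from $(k,l)$ to $(k+1,l-1)$ multiplies the fraction in \eqref{E:nu} by
\[
\Big(1-\frac1{(k+2)^2}\Big)\Big(1-\frac2{(l+2)(l+3)}\Big)^{-1}\geq1 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Under Assumption~\ref{A:sa}, $\cA_a^\dagger\cA_b=\cA_{a+b}$, and this space does not contain $H$. The upper bound is then Proposition~\ref{P:upper}.

If $n=\infty$, the lower bound follows from Lemma~\ref{L:adaptive}, since any bounded function requires time $1/\delta$. If $n$ is finite, $H$ is a linear combination of products of $n$ Hermitian elements of $\cA_1$. By the Leibniz rule, $\langle\Psi_t,[O_t,H]\Psi_t\rangle$ is a fixed linear combination of terms
\[
\langle P\Psi_t,[O_t,L]Q\Psi_t\rangle,\qquad L=L^\dagger\in\cA_1,\quad P\in\cA_p,\quad Q\in\cA_q,\quad p+q=n-1 .
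\]
Complex conjugation exchanges $P$ and $Q$ up to a sign, so we may assume $q\leq p$. By Proposition~\ref{P:terms}(ii) and Lemma~\ref{L:balanced}, each term requires time $\sT_{a,b}$, and Lemma~\ref{L:adaptive} applies. The exponent $\nu_n$ is the value $\nu_{a,b}$ of \eqref{E:nu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:register}]
The space $\cA_a^\dagger\cA_b$ is spanned by operators that act on at most $a+b=n-1$ qubits, so it does not contain $H$. The algebra $\cA_\infty^\dagger$ is spanned by $\{\id,Z,\sigma^-\}^{\otimes N}$. Hence, if $r\geq1$, the expansion of an element of $\cA_\infty^\dagger\cA_{r-1}$ has at most $r-1$ factors $\sigma^+$ in each term, and this space does not contain $H$ either. Proposition~\ref{P:upper} gives the upper bound.

For the lower bound, write each term of $H$ as a product of single-qubit operators, with the factors $\sigma^-$ on the left, the factors $Z$ in the middle, and the factors $\sigma^+$ on the right. As $H$ is Hermitian, there are also at most $r$ factors $\sigma^-$. We apply the Leibniz rule.

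When the commutator falls on a factor $\sigma^+$, the product on its right lies in $\cA_{r-1}$. The resulting term requires time $\sT_{\infty,r-1}$ by Proposition~\ref{P:terms}(i). The factors $\sigma^-$ are treated in the same way after complex conjugation. When the commutator falls on a factor $Z$, the term has the form displayed in the previous proof, and it requires time $\sT_{a,b}$. We conclude with Lemma~\ref{L:adaptive}.
\end{proof}

\section{Examples}\label{S:examples}

Consider $n$ qubits under independent dephasing, with signal $H=Z_1\cdots Z_n$, which has degree $n$. This model is studied in \cite{Kwon}, where the repetition code corrects $b=\lfloor(n-1)/2\rfloor$ errors. The control there is dissipative, so the setting differs from ours. As a benchmark, a coherence time of order $u^b$, used in repeated Ramsey experiments, corresponds to a total time $\delta^{-2}u^{-b}$. Table~\ref{tab:law} compares it with the optimum.

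\begin{table}[ht]
\centering
\caption{Optimal time under self-adjoint noise in the range $\delta\leq u^{-a}$, up to constant factors.}
\label{tab:law}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccc}
\hline
Degree $n$ & $(a,b)$ & Benchmark $\delta^{-2}u^{-b}$ & Optimal time $\cT(\delta,u)$\\
\hline
1 & $(0,0)$ & $\delta^{-2}$ & $\delta^{-2}$\\
2 & $(1,0)$ & $\delta^{-2}$ & $\delta^{-2}$\\
3 & $(1,1)$ & $\delta^{-2}u^{-1}$ & $\delta^{-2}u^{-1}$\\
4 & $(2,1)$ & $\delta^{-2}u^{-1}$ & $\delta^{-2}u^{-4/3}$\\
5 & $(2,2)$ & $\delta^{-2}u^{-2}$ & $\delta^{-2}u^{-2}$\\
6 & $(3,2)$ & $\delta^{-2}u^{-2}$ & $\delta^{-15/8}u^{-17/8}$\\
7 & $(3,3)$ & $\delta^{-2}u^{-3}$ & $\delta^{-7/4}u^{-9/4}$\\
8 & $(4,3)$ & $\delta^{-2}u^{-3}$ & $\delta^{-42/25}u^{-58/25}$\\
\hline
\end{tabular}
\end{table}

The benchmark has the optimal order exactly for $n\in\{1,2,3,5\}$. For $n=4$ the optimum has a better power of $u$, and for $n\geq6$ it has a better power of $\delta$. For every finite $n\geq3$, Theorem~\ref{T:main} also shows that the Heisenberg time $O(1/\delta)$ is attainable if and only if $u$ is at least of order $\delta^{-1/b}$.

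For the single open qubit of \cite{ABS}, Theorem~\ref{T:register} gives $\cT\asymp\delta^{-2}$ for every Hamiltonian coefficient. There the amplitude affects only constants, which is consistent with the perturbative picture of that paper. This already fails for two such qubits. The couplings $Z_1Z_2$ and $X_1X_2+Y_1Y_2$ have $n=2$ and $r\leq1$, and still need a time of order $\delta^{-2}$. The coupling $X_1X_2$ has $r=2$, and its optimal time is of order $\max(\delta^{-1},\delta^{-5/3}u^{-2/3})$.

\section{Conclusion}

We have determined the cost of bounded pulses for the estimation of one Hamiltonian coefficient, under any self-adjoint Markovian noise and for registers of relaxing and dephasing qubits. Under self-adjoint noise, the instantaneous-pulse model predicts the correct power of $\delta$ only when the degree of the signal is $1$, $2$ or infinite. For degrees $3$ to $5$, a fixed amplitude brings back the standard quantum limit. From degree $6$ on, interrupted pulses beat that limit by a power of $\delta$, and no admissible protocol improves on them by more than a constant factor.

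The lower bounds also apply to weaker controllers, such as a single control field with no ancilla. The optimal protocol uses an ancilla of fixed dimension $4d^2+2$, but it needs exact knowledge of the noise, arbitrary control directions, and increasingly fast switching and ancilla resets as $\delta\to0$. We have not tracked how the constants depend on the model. Propositions~\ref{P:upper} and~\ref{P:terms} hold for arbitrary jump operators, but we have proved that they match only in the two classes above, and we do not determine the optimal exponent for a general Lindblad generator.

\begin{thebibliography}{99}

\bibitem{ABS} G.~Aloui, I.~Beschastnyi, and L.~Sacchelli. Open qubit parameter identification with bounded pulses. arXiv:2512.07409, 2025.

\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{BP} H.-P.~Breuer and F.~Petruccione. \emph{The Theory of Open Quantum Systems}. Oxford University Press, 2002.

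\bibitem{DCS} R.~Demkowicz-Dobrza\'nski, J.~Czajkowski, and P.~Sekatski. Adaptive quantum metrology under general Markovian noise. \emph{Phys. Rev. X}, 7:041009, 2017.

\bibitem{Escher} B.~M.~Escher, R.~L.~de Matos Filho, and L.~Davidovich. General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology. \emph{Nat. Phys.}, 7:406--411, 2011.

\bibitem{FI} A.~Fujiwara and H.~Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. \emph{J. Phys. A}, 41:255304, 2008.

\bibitem{Higgins} B.~L.~Higgins, D.~W.~Berry, S.~D.~Bartlett, M.~W.~Mitchell, H.~M.~Wiseman, and G.~J.~Pryde. Demonstrating Heisenberg-limited unambiguous phase estimation without adaptive measurements. \emph{New J. Phys.}, 11:073023, 2009.

\bibitem{Kwon} H.~Kwon, U.~R.~Fischer, S.-W.~Lee, and L.~Jiang. Restoring Heisenberg scaling in time via autonomous quantum error correction. arXiv:2504.13168, 2025.

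\bibitem{Lebreuilly} J.~Lebreuilly, K.~Noh, C.-H.~Wang, S.~M.~Girvin, and L.~Jiang. Autonomous quantum error correction and quantum computation. arXiv:2103.05007, 2021.

\bibitem{Lindblad} G.~Lindblad. On the generators of quantum dynamical semigroups. \emph{Comm. Math. Phys.}, 48:119--130, 1976.

\bibitem{PS} R.~T.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 16:1--33, 1970.

\bibitem{Sekatski} P.~Sekatski, M.~Skotiniotis, J.~Ko{\l}ody\'nski, and W.~D\"ur. Quantum metrology with full and fast quantum control. \emph{Quantum}, 1:27, 2017.

\bibitem{Shettell} N.~Shettell, W.~J.~Munro, D.~Markham, and K.~Nemoto. Practical limits of error correction for quantum metrology. \emph{New J. Phys.}, 23:043038, 2021.

\bibitem{ST} S.~Shravan and T.~G.~Thurtell. Heisenberg-limited metrology in the presence of non-Markovian noise with finite control rates. arXiv:2607.12913, 2026.

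\bibitem{Stein} E.~M.~Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\bibitem{TV} F.~Ticozzi and L.~Viola. Quantum Markovian subsystems: invariance, attractivity, and control. \emph{IEEE Trans. Automat. Control}, 53:2048--2063, 2008.

\bibitem{Zhou} S.~Zhou. Limits of noisy quantum metrology with restricted quantum controls. arXiv:2402.18765, 2024.

\bibitem{ZZPJ} S.~Zhou, M.~Zhang, J.~Preskill, and L.~Jiang. Achieving the Heisenberg limit in quantum metrology using quantum error correction. \emph{Nat. Commun.}, 9:78, 2018.

\end{thebibliography}

\end{document}
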